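# Tight Differential Privacy for Discrete-Valued Mechanisms Using a Fourier Accountant Whose Error Bound Decreases Under Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic accountant that computes strict lower and upper bounds for the tight $\delta(\varepsilon)$ of a $k$-fold composition. Suppose the privacy loss of one step takes $m$ values in an interval of length $2L$, and let $S$ be the total loss. With $(m+n)\,\mathrm{polylog}(nk/\eta)$ operations the accountant encloses $\delta(\varepsilon)$ in an interval of length at most $Ln^{-2}\,\mathbb P(|S-\varepsilon|\le L)+\eta$. If the loss lies on an $n$-point grid, as in the error theorem of Koskela, Jälkö, Prediger and Honkela, the length is at most $\eta$, for every $k$ and without moment bounds.

When the range and the standard deviation of one step are of order $k^{-1/2}$, accuracy $\gamma$ costs $\widetilde O(m+(k\gamma)^{-1/2})$ operations. The best earlier guarantee we know of is $\widetilde O(m+1/\gamma)$. Up to logarithmic factors, the new rate is optimal among accountants that access the loss distribution through linear measurements.

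## 1 Introduction

The differential privacy (DP) guarantee of a composition of mechanisms is determined by a convolution of privacy loss distributions (PLDs) (Sommer et al., 2019). Koskela et al. (2020) evaluated this convolution with the fast Fourier transform (FFT). Koskela et al. (2021) turned the method into one with strict bounds.

The main result of the latter paper, its Theorem 10, concerns a PLD on an $n$-point grid of spacing $\Delta x=2L/n$ in $[-L,L]$. It bounds the truncation and periodisation error in terms of the logarithmic moment generating function $\alpha(\lambda)$. That bound is at least $e^{k\alpha(\lambda)-\lambda L}$, so it is informative only if $[-L,L]$ holds the loss of the whole composition. Rounding a general PLD to the grid also moves the total loss by up to $k\Delta x$.

Gopi et al. (2021) reduced the rounding effect to about $\sqrt k\,\Delta x$. Ghazi et al. (2022) obtained a further saving by changing the grid as the composition proceeds. The table compares the guaranteed costs of additive accuracy $\gamma$ when the range and the standard deviation of one step are of order $k^{-1/2}$. It omits logarithms and the cost of reading the PLD.

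| Method | Operations |
|---|---|
| Koskela et al. (2021) | $k/\gamma$ |
| Gopi et al. (2021) | $\sqrt k/\gamma$ |
| Ghazi et al. (2022) | $1/\gamma$ |
| Theorem 9 below | $1+1/\sqrt{k\gamma}$ |

The first three methods produce a whole privacy curve, whereas ours treats one $\varepsilon$ per run.

Doroshenko et al. (2022) introduced a more accurate rounding. For random allocation, Feldman and Shenfeld (2026) prove second-order bounds on its bias and observe a cost near $\gamma^{-1/2}$ in experiments. Zhu et al. (2022) work with characteristic functions. The Edgeworth and saddle-point accountants (Wang et al., 2022; Alghamdi et al., 2023) benefit from large $k$, but their certified error cannot be prescribed.

Sections 2 and 3 fix the notation. Section 4 describes the algorithm, Section 5 states the error bounds, and Section 6 gives examples. The proofs are in the appendices.

**Our Contribution.**

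- For a PLD on the grid, we replace the error bound of Koskela et al. (2021, Thm. 10) by an arbitrary $\eta>0$, at cost $n\,\mathrm{polylog}(nk/\eta)$. The grid has to cover only one step.
- For an arbitrary discrete PLD, we bound the total error by $Ln^{-2}\,\mathbb P(|S-\varepsilon|\le L)+\eta$. We also treat relative error and compositions of different mechanisms.
- We prove a lower bound that matches the dependence on both $n$ and $k$.

Several ingredients come from earlier work.

- Diakonikolas et al. (2016, Lemma 2.3) proved that sums of bounded integer variables have sparse Fourier transforms. Our level-set argument is of the kind used by Halász (1977).
- Su et al. (2026) prune negligible quadrature nodes in accounting for discrete Gaussian noise.
- Chen et al. (2026) estimate threshold probabilities by a dyadic decomposition with a random period.
- Reduction modulo a well-chosen prime is standard in sparse convolution (e.g., Chan and Lewenstein, 2015).

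The new step is to confine the fine scales to a window as wide as a single privacy loss, and to choose all their periods from one coarse histogram. This gives the factor $n^{-2}\,\mathbb P(|S-\varepsilon|\le L)$ deterministically.

## 2 Differential Privacy

**Definition 1** (cf. Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$$
for all neighbouring data sets $D,D'$ and all events $E$. The least such $\delta$ is called tight.

We study the least $\delta$ for one ordered pair $(P,Q)$ of output distributions. The guarantee of a mechanism follows by treating its worst-case pairs in both orders.

## 3 Privacy Loss Distribution

### 3.1 Tight Bounds for Compositions

**Definition 2.** Let $P,Q$ be distributions on a finite set. Their PLD $\omega$ places mass $P(o)$ at $\log(P(o)/Q(o))$ for each outcome $o$ with $P(o),Q(o)>0$.

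Consider a non-adaptive composition in which the PLD $\omega_j$ occurs $k_j\ge1$ times, $1\le j\le r$, and put $k=\sum_jk_j$. The case $r=1$ is the $k$-fold composition of one mechanism. Let $S$ be a sum of $k$ independent variables, of which $k_j$ have law $\omega_j/\omega_j(\mathbb R)$.

**Lemma 3** (Sommer et al., 2019; Koskela et al., 2021). *Let $\beta=\prod_j\omega_j(\mathbb R)^{k_j}>0$. The tight value for the composed pair is $1-\beta+\beta\,\mathbb E(1-e^{\varepsilon-S})_+$.*

Since $\beta\le1$ is explicit, we assume from now on that each $\omega_j$ has mass one, and study
$$\delta(\varepsilon)=\mathbb E(1-e^{\varepsilon-S})_+ .$$
Let $m$ be the total number of atoms of $\omega_1,\dots,\omega_r$. Each $\omega_j$ is supported in some interval of length $2L$. We write $v=\operatorname{Var}S$.

### 3.2 Normalisation

Put
$$Y=(S-\varepsilon)/L,\qquad \bar y=\mathbb EY,\qquad V=v/L^2\le k,\qquad g(y)=(1-e^{-Ly})_+ ,$$
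so that $\delta(\varepsilon)=\mathbb Eg(Y)$. The variable $Y$ is a constant $y_0$ plus independent copies of variables $X_j\in[-1,1]$. Its characteristic function is
$$\chi(t)=e^{\mathrm ity_0}\prod_j\chi_j(t)^{k_j},\qquad \chi_j(t)=\mathbb Ee^{\mathrm itX_j}.$$

The centred summands are bounded by 2. Bernstein's inequality therefore bounds each tail of $Y-\bar y$ at distance $z$ by $\exp(-z^2/(2V+4z/3))$. Hence, for $x>0$,
$$\mathbb P\big(\pm(Y-\bar y)\ge2\sqrt{Vx}+3x\big)\le e^{-x}.\tag{3.1}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The third absolute central moments of the summands add up to at most $2V$. The Berry–Esseen inequality with constant $0.56$ (Shevtsova, 2010) thus gives
$$\sup_x\big|\mathbb P(Y\le\bar y+x\sqrt V)-\Phi(x)\big|\le\frac{1.12}{\sqrt V},\qquad\text{and so}\qquad\mathbb P(|Y|\le1)\le\frac4{\sqrt V}.\tag{3.2}$$

## 4 Sparse Fourier Accountant for Discrete-Valued Mechanisms

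An operation is an exact arithmetic operation, comparison, integer part or evaluation of an elementary function. Floating-point errors are not analysed.

Fix an integer $n\ge\max\{2,L\}$ and $0<\eta\le1/2$. For a sufficiently large absolute constant $C_0$, let

- $\Lambda=\lceil C_0\log(nk/\eta)\rceil$,
- $N=2^J$ be the least power of two with $N\ge3n\Lambda$,
- $G$ be the least power of two with $G\ge2\sqrt{V\Lambda}+3\Lambda$.

We may assume $\Lambda\ge30$ and $J\le\Lambda$. Note that $G\le10\Lambda\sqrt k$.

A quantity is *negligible* if its modulus is at most $(nk\Lambda)^Ce^{-\Lambda}$, where $C$ is an absolute constant independent of $C_0$. We fix $C_0$ last, so that all negligible quantities in the proofs are below $\eta/100$.

### 4.1 Fast Fourier Transform on Blocks

A *block* is a unit interval of frequencies. We use blocks whose left endpoints form an arithmetic progression. The following is a version of the Taylor series method of Anderson and Dahleh (1996).

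**Lemma 4.** *Let $f(t)=\sum_{a=1}^{m'}c_ae^{\mathrm itx_a}$ with $|x_a|\le B$. Let $u,\theta\in\mathbb R$, $B,b\ge1$, and let $K$ be a positive integer. After $O((m'+K\log2K)(B+b)^2)$ operations, any value $f(u+j\theta+z)$ with integer $0\le j<K$ and $z\in[0,1]$ can be computed to error $e^{-b}\sum_a|c_a|$ in $O((B+b)^2)$ operations.*

### 4.2 Sparse Grid of Frequencies

A period long enough for the whole composition requires $G$ nodes per block, and $G$ can be of order $\sqrt{k\Lambda}$. Only $O(\Lambda)$ of these nodes matter, and they can be found without visiting the others.

**Lemma 5.** *Let $u,\theta\in\mathbb R$, and consider the nodes $u+j\theta+\nu/G$ with integers $0\le j<K$ and $0\le\nu<G$. In $(m+rK)(\Lambda\log2K)^{O(1)}$ operations one can list $O(\Lambda)$ nodes for each $j$, with the values of $\chi$ there to error $e^{-\Lambda}$, so that $|\chi|\le e^{-\Lambda}$ at all unlisted nodes.*

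### 4.3 Smoothing and Periodisation

We compose with a Gaussian mechanism of very small privacy loss, and then remove its effect in dyadic steps. Let $Z_h$ be normal with mean $Lh^2/2$ and variance $h^2$, independent of $Y$. Put
$$g_h(y)=\mathbb Eg(y+Z_h),\qquad g_0=g,\qquad\kappa(y)=e^{-N^2y^2/4}.$$

**Lemma 6.** *For $0\le a\le b\le1/N$,*
$$0\le g_b(y)-g_a(y)=L\int_a^b\varphi\Big(\frac yh+\frac{Lh}2\Big)\,dh\le\frac L2(b-a)\,\kappa(y).$$

Let $h_\ell=2^{-\ell}/N$ for $0\le\ell\le J$, and let $\psi_\ell=g_{h_{\ell-1}}-g_{h_\ell}$ for $\ell\ge1$. With the convention $\widehat f(t)=\int f(y)e^{-\mathrm ity}dy$, Lemma 6 gives
$$\widehat\psi_\ell(t)=L\int_{h_\ell}^{2h_\ell}he^{-h^2(t^2-\mathrm iLt)/2}\,dh,\qquad|\widehat\psi_\ell(t)|\le e^{-h_\ell^2t^2/2}.\tag{4.1}$$
The integral is elementary.

Define a window, the windowed transform, its mass and a coarse histogram by
$$w(y)=e^{-\Lambda y^2},\qquad W(u)=\mathbb E[w(Y)e^{\mathrm iuY}],\qquad M=W(0),\qquad d_i=\mathbb E[w(Y)\kappa(Y-i/N)]\quad(i\in\mathbb Z).$$
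For a Schwartz function $f$ and a period $H>0$, Poisson summation gives
$$\mathbb E\Big[w(Y)\sum_{j\in\mathbb Z}f(Y-jH)\Big]=\frac1H\sum_{\nu\in\mathbb Z}\widehat f\Big(\frac{2\pi\nu}H\Big)W\Big(\frac{2\pi\nu}H\Big).\tag{4.2}$$

Let $\mathcal P_\ell$ be the set of the first $2^{-\ell}N$ primes. For $p\in\mathcal P_\ell$, let $T_\ell(p)$ be the value of (4.2) with $f=\psi_\ell$ and $H=p/N$. The period shrinks with the width of $\psi_\ell$, so all scales cost about the same.

### 4.4 Approximation of $\delta(\varepsilon)$

**Lemma 7.** *Each of the following can be computed with negligible error in $(m+rn)\Lambda^{O(1)}$ operations:*

1. *$\mathbb Eg_{h_0}(Y)$;*
2. *all $W(j\theta)$ with $|j|\le K$, for given $\theta\in\mathbb R$ and $K=O(N\Lambda^2)$;*
3. *all $d_i$ with $|i|<2N$;*
4. *$T_\ell(p)$, for given $\ell$ and $p\in\mathcal P_\ell$.*

A tilde denotes the computed value of a quantity. For real quantities we take its real part.

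> **Algorithm 1: Sparse Fourier Accountant**
>
> Input: $\omega_j$ and $k_j$ for $1\le j\le r$, and $L,\varepsilon,n,\eta$.
>
> 1. Compute an approximation $\widetilde\delta_0$ of $\mathbb Eg_{h_0}(Y)$.
> 2. Compute $\widetilde M$, and $\widetilde d_i$ for $|i|<2N$.
> 3. For $\ell=1,\dots,J$, choose $p_\ell\in\mathcal P_\ell$ minimising $\sum_{j:\,0<|jp|<2N}\widetilde d_{jp}$, and compute $\widetilde T_\ell(p_\ell)$.
> 4. Put $\widetilde\delta=\widetilde\delta_0-\sum_\ell\widetilde T_\ell(p_\ell)$ and return
> $$\delta^-=\widetilde\delta-\frac{L\widetilde M}{N^2}-\frac\eta4,\qquad\delta^+=\widetilde\delta+\frac{5J^2L\widetilde M}{N^2}+\frac\eta4 .$$

## 5 Error Analysis

### 5.1 Periodisation Error

Halving the scale doubles the number of unwanted copies of $\psi_\ell$ in the window, but it also halves their height. The choice of $p_\ell$ keeps these copies away from heavy parts of the histogram. As a result, all scales obey the same bound.

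**Lemma 8.** *For $1\le\ell\le J$ there is a negligible $e_\ell$ such that*
$$0\le T_\ell(p_\ell)-\mathbb E[w(Y)\psi_\ell(Y)]\le\frac{5JLM}{N^2}+e_\ell .$$

### 5.2 Total Error

**Theorem 9.** *Let $\omega_1,\dots,\omega_r$ have $m$ atoms in total, and let each be supported in an interval of length $2L$. Let $n\ge\max\{2,L\}$ be an integer, $\Delta x=2L/n$, $0<\eta\le1/2$ and $\varepsilon\in\mathbb R$. Each of the following is achieved deterministically in $(m+rn)\log^{O(1)}(nk/\eta)$ operations.*

*(a) Algorithm 1 returns $\delta^-\le\delta(\varepsilon)\le\delta^+$ with*
$$\delta^+-\delta^-\le\frac L{n^2}\,\mathbb P(|S-\varepsilon|\le L)+\eta\le\frac L{n^2}\min\Big\{1,\frac{4L}{\sqrt v}\Big\}+\eta .$$

*(b) If each $\omega_j$ is supported on a translate of $\Delta x\,\mathbb Z$, two runs of Step 1 give bounds $\delta^-\le\delta(\varepsilon)\le\delta^+$ with $\delta^+-\delta^-\le\eta$.*

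*(c) Without a grid assumption, Step 1 gives a number $\widehat\delta$ with $\delta(\varepsilon)\le\widehat\delta\le\delta(\varepsilon-\Delta x)+\eta$.*

Part (b) with $r=1$ covers the setting of Koskela et al. (2021, Thm. 10) for every grid spacing $\Delta x\le2$. For one mechanism whose loss has variance $\sigma^2$, the bound in (a) is at most
$$\frac{4L^2}{\sigma\sqrt k\,n^2}+\eta,$$
which decreases with $k$. For $L\asymp\sigma\asymp k^{-1/2}$ it is $O(1/(kn^2))+\eta$.

Part (c) uses the error criterion of Gopi et al. (2021) and Ghazi et al. (2022). It reaches an error $\tau\le1$ in $\varepsilon$ at cost $\widetilde O(m+L/\tau)$ when $r=1$. For $L\asymp\sigma\lesssim k^{-1/2}$, their bounds are $\widetilde O(kL/\tau)$ and $\widetilde O(\sqrt kL/\tau)$, respectively.

The gain persists for relative error when $\delta$ is small.

**Corollary 10.** *There are absolute constants $C_1,C_2$ with the following property. If $b\ge1$, $\delta(\varepsilon)\ge e^{-b}$ and $C_1L^2b\le v\le b$, then the output of Algorithm 1 satisfies*
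$$\delta^+-\delta^-\le\frac{C_2L^2b}{vn^2}\,\delta(\varepsilon)+\eta .$$
*In particular, for $r=1$, relative error $\gamma\in(0,1)$ costs $\big(m+\frac L\sigma(k\gamma)^{-1/2}\big)\big(b+\log(k/\gamma)\big)^{O(1)}$ operations.*

For mechanisms with few outcomes, the product $rn$ in the cost can be replaced by a sum.

**Theorem 11.** *Fix $q$. If every $\omega_j$ has at most $q$ atoms, the conclusions of Theorem 9 can be reached in $(r+n)\log^{O_q(1)}(nk/\eta)$ operations.*

### 5.3 Lower Bound

A *measurement* of $\omega$ is a number $\int\xi\,d\omega$, where $\xi$ is any real function. Grid weights, values of the distribution function, moments, and real and imaginary parts of characteristic functions are all measurements. For $r=1$, Algorithm 1 uses $n\Lambda^{O(1)}$ of them: two moments and the sums (A.1) below.

**Theorem 12.** *Let $\varepsilon\ge0$, $n\ge1$ and $0<L^2\le v_0\le\min\{1,kL^2/8\}$. Let $\mathcal C$ be the class of finitely supported PLDs of mass one in $\varepsilon/k+[-L,L]$ whose $k$-fold sum has variance in $[v_0/2,2v_0]$. Suppose a deterministic procedure makes $n$ adaptively chosen measurements and returns an interval containing $\delta(\varepsilon)$, for every $\omega\in\mathcal C$. Then for some $\omega\in\mathcal C$ the interval has length at least*
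$$\frac{c\,L^2}{n^2\sqrt{v_0}},$$
*where $c>0$ is an absolute constant.*

Thus Theorem 9(a) is optimal in this model up to logarithmic factors. The statement counts measurements. It is not a lower bound on running time when the atoms are given explicitly.

## 6 Examples

### 6.1 The Binomial Mechanism

Atoms of very small mass need not count towards $L$. If we discard mass at most $\eta/k$ from each step and renormalise, we condition on an event of known probability $\beta'\ge1-\eta$. The new value $\delta'$ satisfies $\beta'\delta'\le\delta(\varepsilon)\le\beta'\delta'+1-\beta'$, so the interval grows by at most $\eta$.

Consider the binomial mechanism (Agarwal et al., 2018) with $Q=\mathrm{Bin}(T,1/2)$ and $P$ its shift by one. The loss at outcome $i$ is $\log(i/(T+1-i))$. Put $b=\log(2k/\eta)$, and let $T$ exceed a large constant times $b$.

By Hoeffding's inequality we may keep only the outcomes with $|i-1-T/2|\le\sqrt{Tb}$. On this range the loss has slope of order $1/T$. Hence $m=O(\sqrt{Tb})$, $L=O(\sqrt{b/T})$ and $\sigma\asymp T^{-1/2}$. Theorem 9 gives an interval of length $O\big(b/(n^2\sqrt{kT})\big)+2\eta$.

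### 6.2 Optimal Composition of $(\varepsilon_j,\delta_j)$-DP Mechanisms

The optimal guarantee for $k$ such mechanisms is that of PLDs with the two finite atoms $\pm\varepsilon_j$, and computing it exactly is #P-hard (Murtagh and Vadhan, 2016). If all $\varepsilon_j$ are of order $k^{-1/2}$, then $L\asymp k^{-1/2}$ and $v\asymp1$. Theorem 11 with $q=2$ gives strict bounds at distance $\gamma$ in $\widetilde O(k+(k\gamma)^{-1/2})$ operations. Accuracy $k^{-3}$ therefore takes nearly linear time.

## 7 Conclusions

For PLDs on a grid, the truncation and periodisation error can be made arbitrarily small at a cost nearly linear in the grid size of one step. For general discrete PLDs, the optimal error with $n$ measurements is $L^2/(n^2\sqrt v)$, up to logarithms, in the range of Theorem 12. It is attained in nearly linear time.

The full gain in $k$ requires the range of one step, after discarding rare atoms, to be comparable to its standard deviation. The powers of the logarithm are large and have not been optimised. We have run no experiments and make no claim about practical speed.

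## References

- N. Agarwal, A. T. Suresh, F. Yu, S. Kumar and H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
- W. Alghamdi, J. F. Gomez, S. Asoodeh, F. Calmon, O. Kosut and L. Sankar. The saddle-point method in differential privacy. ICML, 2023.
- C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. SIAM J. Sci. Comput. 17, 1996.
- T. M. Chan and M. Lewenstein. Clustered integer 3SUM via additive combinatorics. STOC, 2015.
- L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.
- I. Diakonikolas, D. M. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. COLT, 2016. arXiv:1505.00662.
- V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Connect the dots: Tighter discrete approximations of privacy loss distributions. arXiv:2207.04380, 2022.
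- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- V. Feldman and M. Shenfeld. Fast privacy loss accounting for random allocation via multiscale FFT. arXiv:2610.42117, 2026.
- B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Faster privacy accounting via evolving discretization. ICML, 2022.
- S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. NeurIPS, 2021.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 1977.
- C. Jin and H. Wu. A simple near-linear pseudopolynomial time randomized algorithm for subset sum. SOSA, 2019.
- A. Koskela, J. Jälkö and A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS, 2020.
- A. Koskela, J. Jälkö, L. Prediger and A. Honkela. Tight differential privacy for discrete-valued mechanisms and for the subsampled Gaussian mechanism using FFT. AISTATS, 2021. arXiv:2006.07134.
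- J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.
- I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Math. 82, 2010.
- D. Sommer, S. Meiser and E. Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. PoPETs, 2019.
- B. Su, W. Su and C. Wang. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.
- J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- H. Wang, S. Gao, H. Zhang, M. Shen, W. J. Su and J. Wu. Edgeworth accountant: An analytical approach to differential privacy composition. arXiv:2206.04236, 2022.
- Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

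## A Proofs for the Results of Section 4

### A.1 Proof of Lemma 4

Round $K$ up to a power of two. Write $K\theta x_a/(2\pi)=\nu_a+\beta_a$ with $\nu_a\in\mathbb Z$ and $0\le\beta_a<1$. Then
$$e^{\mathrm i(u+j\theta+z)x_a}=e^{\mathrm iux_a}\,e^{2\pi\mathrm ij\nu_a/K}\,e^{2\pi\mathrm i(j/K)\beta_a}\,e^{\mathrm izx_a}.$$
The last two exponents have modulus at most $2\pi$ and $B$. Replace these two factors by Taylor polynomials of degree $R=O(B+b)$, each with error at most $e^{-b}/3$. Up to the claimed error, $f(u+j\theta+z)$ then equals
$$\sum_{0\le s,s'\le R}\frac{(2\pi\mathrm ij/K)^s(\mathrm iz)^{s'}}{s!\,s'!}\sum_{\nu=0}^{K-1}e^{2\pi\mathrm ij\nu/K}F_{s,s'}(\nu),$$
where
$$F_{s,s'}(\nu)=\sum_{a:\ \nu_a\equiv\nu\ (\mathrm{mod}\ K)}c_ae^{\mathrm iux_a}\beta_a^sx_a^{s'}.\tag{A.1}$$
Forming these sums takes $O((m'+K)R^2)$ operations. One FFT for each pair $(s,s')$ gives the sums over $\nu$ for all $j$. Each evaluation then takes $O(R^2)$ operations. ∎

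### A.2 Proof of Lemma 5

Let $X_j'$ be an independent copy of $X_j$, and define $\rho\ge0$ by
$$\rho(t)^2=\sum_jk_j\big(1-|\chi_j(t)|^2\big)=2\sum_jk_j\,\mathbb E\sin^2\frac{t(X_j-X_j')}2 .$$
The function $\rho$ is even, and $|\chi|\le e^{-\rho^2/2}$. Moreover,
$$\rho(t+t')\le\rho(t)+\rho(t'),\qquad\tfrac12\sqrt V|t|\le\rho(t)\le\sqrt V|t|\quad\text{for }|t|\le1.\tag{A.2}$$
The first inequality follows from $|\sin(x+x')|\le|\sin x|+|\sin x'|$ and Minkowski's inequality. The other two follow from $|x|/2\le|\sin x|\le|x|$ on $[-1,1]$.

Apply Lemma 4 to each $\chi_j$ with error $e^{-\Lambda}/(4k)$. At any point of the $K$ blocks we can then compute $\widetilde\rho$ with $|\widetilde\rho-\rho|\le1$. By repeated squaring we can also compute $\chi$ to error $e^{-\Lambda}$. Both take $r\Lambda^{O(1)}$ operations.

Search each block by bisection, at depths $s=0,\dots,\log_2G$. Discard an interval $[t,t+2^{-s})$ if
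$$\widetilde\rho(t)>\sqrt{2\Lambda}+1+\sqrt V2^{-s}.$$
Otherwise keep it, and examine its two halves if $2^s<G$. List the left endpoints of the intervals kept at the last depth.

By (A.2), $\rho>\sqrt{2\Lambda}$ throughout a discarded interval, so $|\chi|\le e^{-\Lambda}$ there. The left endpoint of a kept interval satisfies
$$\rho(t)\le\sqrt{2\Lambda}+2+\sqrt V2^{-s}.\tag{A.3}$$
For two such endpoints $t,t'$ in the same block and at the same depth, (A.2) gives
$$\tfrac12\sqrt V|t-t'|\le\rho(t-t')\le2\big(\sqrt{2\Lambda}+2+\sqrt V2^{-s}\big).$$

If $V\ge\Lambda$, then $G\le10\sqrt{V\Lambda}$, and at most $5+4(\sqrt{2\Lambda}+2)G/\sqrt V=O(\Lambda)$ intervals are kept at each depth. If $V<\Lambda$, each depth has at most $G\le10\Lambda$ intervals in total. There are $O(\Lambda)$ depths, which proves the cost bound. ∎

### A.3 Proof of Lemma 6

Put $z_\pm=y/h\pm Lh/2$. Integration against the normal density gives $g_h(y)=\Phi(z_+)-e^{-Ly}\Phi(z_-)$. Since $e^{-Ly}\varphi(z_-)=\varphi(z_+)$ and $z_+-z_-=Lh$, we get $\partial_hg_h(y)=L\varphi(z_+)$. Also $g_h\to g$ as $h\to0$. This proves the identity.

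For $h\le1/N$ we have $Lh\le1$, so
$$z_+^2\ge\frac{y^2}{2h^2}-\frac{L^2h^2}4\ge\frac{N^2y^2}2-\frac14 .$$
Thus $\varphi(z_+)\le e^{1/8}(2\pi)^{-1/2}\kappa(y)\le\kappa(y)/2$. ∎

### A.4 Proof of Lemma 7

We first record three estimates. For $B,x>0$ and $\nu$ ranging over any translate of $\mathbb Z$,
$$\sum_{|\nu|\ge xB}e^{-\nu^2/B^2}\le2(1+B)e^{-x^2}.\tag{A.4}$$
This justifies every truncation of a series below.

Next, $\sum_i\kappa(y-i/N)\le1+2\sqrt\pi<5$ for all $y$. For $|y|\ge1$ we have $w(y)\le e^{-\Lambda}$. For $|y|<1$, the terms with $|i|\ge2N$ add up to at most $6e^{-N^2/4}$ by (A.4). Consequently,
$$\sum_id_i\le5M,\qquad\sum_{|i|\ge2N}d_i\ \text{ is negligible}.\tag{A.5}$$

Finally, $0\le\mathbb EZ_{h_0}\le1/(4n)$, so
$$\mathbb P\big(|Z_{h_0}|>1/(2n)\big)\le2e^{-N^2/(32n^2)}\le2e^{-\Lambda}.\tag{A.6}$$

*Part 1.* Let $g^\circ$ be the $2\pi G$-periodic function that equals $g$ on $[\bar y-\pi G,\bar y+\pi G)$. Both functions take values in $[0,1]$. By (3.1) and (A.6), $\mathbb Eg_{h_0}(Y)$ differs by at most $4e^{-\Lambda}$ from
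$$\mathbb Eg^\circ(Y+Z_{h_0})=\sum_\nu b_\nu\,\chi(\nu/G)\,\mathbb Ee^{\mathrm i\nu Z_{h_0}/G}.$$
Here $b_\nu$ are the Fourier coefficients of $g^\circ$. They are elementary integrals and satisfy $|b_\nu|\le1$. The last factor has modulus $e^{-\nu^2/(2G^2N^2)}$.

We may therefore restrict the sum to $-N\Lambda\le\nu/G<N\Lambda$. Apply Lemma 5 to these $2N\Lambda$ blocks, and sum over the listed nodes only. Each of the $2GN\Lambda$ nodes contributes an error of at most $e^{-\Lambda}$, so the total is negligible.

*Part 2.* If $|\bar y|\ge G+1$, then (3.1) gives $|W|\le3e^{-\Lambda}$, and we return zero.

Otherwise $|Y|\le2G+1$ except with probability $2e^{-\Lambda}$. On this range the $2\pi G$-periodisation of $w$ differs negligibly from $w$, and everywhere it is at most 2. Up to a negligible error, uniformly in $u$, the value $W(u)$ therefore equals
$$\frac1{2\pi G}\sum_\nu\widehat w(\nu/G)\,\chi(u+\nu/G),\qquad\widehat w(t)=\sqrt{\pi/\Lambda}\;e^{-t^2/(4\Lambda)}.$$
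Restrict the sum to $-2\Lambda\le\nu/G<2\Lambda$. For $u=j\theta$ with $|j|\le K$, the nodes form $4\Lambda$ families of the kind treated in Lemma 5, each with $2K+1$ blocks. Again we sum over the listed nodes only.

*Part 3.* Formula (4.2) with $H=4$ and $f=\kappa(\cdot-i/N)$ reads
$$\sum_jd_{i+4Nj}=\frac14\sum_\nu\widehat\kappa(\pi\nu/2)\,W(\pi\nu/2)\,e^{-2\pi\mathrm i\nu i/(4N)},\qquad\widehat\kappa(t)=\frac{2\sqrt\pi}Ne^{-t^2/N^2}.$$
For $|i|<2N$, the left side differs negligibly from $d_i$ by (A.5). Restrict the right side to $|\nu|\le N\Lambda$ and use Part 2. After collecting the terms by $\nu\bmod4N$, one FFT gives all the values.

*Part 4.* By Chebyshev's bound, the $s$th prime is $O(s\log2s)$. Hence $p=O(2^{-\ell}N\Lambda)$. By (4.1), the series (4.2) may be restricted to $|2\pi\nu N/p|\le\Lambda/h_\ell$. This leaves
$$|\nu|\le\frac{2^\ell p\Lambda}{2\pi}=O(N\Lambda^2).$$
The coefficients of the values of $W$ have modulus at most $N$. Part 2 with $\theta=2\pi N/p$ completes the proof. ∎

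## B Proof of Theorem 9 and Corollary 10

### B.1 Error Arising from the Periodisation (Lemma 8)

Put $A(p)=\sum_{j\ne0}d_{jp}$. Lemma 6 gives $0\le\psi_\ell\le Lh_\ell\kappa/2$. Therefore
$$0\le T_\ell(p)-\mathbb E[w(Y)\psi_\ell(Y)]=\sum_{j\ne0}\mathbb E[w(Y)\psi_\ell(Y-jp/N)]\le\frac{Lh_\ell}2A(p).$$

An integer $i$ with $0<|i|<2N$ has at most $J+1\le2J$ prime divisors. By (A.5), the average of $A(p)$ over $\mathcal P_\ell$ is thus at most
$$\frac{10JM}{2^{-\ell}N}$$
plus a negligible term.

The quantity minimised in Step 3 differs negligibly from $A(p)$, uniformly in $p$. So $A(p_\ell)$ obeys the same bound. Multiplying by $Lh_\ell/2=2^{-\ell}L/(2N)$ proves the lemma. ∎

### B.2 Total Error (Theorem 9)

*Cost.* Algorithm 1 uses Lemma 7 at most $J+3$ times. Each choice of a prime costs $O(\sum_{p\in\mathcal P_\ell}(1+N/p))=O(N\log N)$ operations. The total is $(m+rn)\Lambda^{O(1)}$.

*Part (a).* Let $\delta^*=\mathbb Eg_{h_0}(Y)-\sum_\ell T_\ell(p_\ell)$. Since $g_{h_0}-g=\sum_\ell\psi_\ell+(g_{h_J}-g)$, we have
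$$\delta(\varepsilon)-\delta^*=\sum_{\ell=1}^J\big(T_\ell(p_\ell)-\mathbb E[w\psi_\ell]\big)-\mathbb E[w(g_{h_J}-g)]-\mathbb E[(1-w)(g_{h_0}-g)],$$
where all functions are evaluated at $Y$.

Since $h_J=N^{-2}$, Lemma 6 gives $0\le\mathbb E[w(g_{h_J}-g)]\le LM/(2N^2)$. For the last term we use
$$1-w(y)\le\Lambda y^2,\qquad y^2e^{-N^2y^2/8}\le\frac8{eN^2},\qquad e^{-N^2y^2/8}\le w(y).$$
With Lemma 6 and $N\ge3\Lambda$, these give
$$0\le(1-w)(g_{h_0}-g)\le\frac{L\Lambda}{2N}\,y^2e^{-N^2y^2/4}\le\frac{4L\Lambda}{eN^3}\,w\le\frac L{2N^2}\,w .$$
Together with Lemma 8, we obtain
$$-\frac{LM}{N^2}\le\delta(\varepsilon)-\delta^*\le\frac{5J^2LM}{N^2}+\sum_\ell e_\ell .$$

The differences $\widetilde\delta-\delta^*$ and $\widetilde M-M$ are negligible. The margins $\eta/4$ therefore ensure $\delta^-\le\delta(\varepsilon)\le\delta^+$. Furthermore,
$$\frac{1+5J^2}{N^2}\le\frac{6\Lambda^2}{9n^2\Lambda^2}\le\frac1{n^2},\qquad M\le\mathbb P(|Y|\le1)+e^{-\Lambda}.$$
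This proves the first bound on the length. The second follows from (3.2).

*Part (b).* The variable $S$ lies on a known translate of $\Delta x\,\mathbb Z$. Let $[s,s+\Delta x]$ be a cell of this grid that contains $\varepsilon$. Put $\varepsilon_1=s+\Delta x/4$ and $\varepsilon_2=s+3\Delta x/4$.

With either value in place of $\varepsilon$, we have $|Y|\ge1/(2n)$ surely. Lemma 6 then gives
$$0\le\mathbb Eg_{h_0}(Y)-\mathbb Eg(Y)\le e^{-N^2/(16n^2)}\le e^{-\Lambda}.$$
So Step 1 computes $\delta(\varepsilon_1)$ and $\delta(\varepsilon_2)$ with negligible error.

There is no atom inside the cell, so $\delta$ is an affine function of $e^\varepsilon$ on it (cf. Doroshenko et al., 2022). Hence
$$\delta(\varepsilon)=\frac{e^{\varepsilon_2}-e^\varepsilon}{e^{\varepsilon_2}-e^{\varepsilon_1}}\,\delta(\varepsilon_1)+\frac{e^\varepsilon-e^{\varepsilon_1}}{e^{\varepsilon_2}-e^{\varepsilon_1}}\,\delta(\varepsilon_2).$$
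Both coefficients have modulus at most $2e^{\Delta x}\le2e^2$. We obtain $\delta(\varepsilon)$ with negligible error, and return the computed value plus and minus $\eta/2$.

*Part (c).* Lemma 6, the monotonicity of $g$ and (A.6) give
$$\delta(\varepsilon)\le\mathbb Eg_{h_0}(Y)\le\delta(\varepsilon-\Delta x)+2e^{-\Lambda}.$$
Take $\widehat\delta=\widetilde\delta_0+\eta/2$. ∎

### B.3 Relative Error (Corollary 10)

Put $a=\sqrt{v/b}$, so that $\sqrt{C_1}\,L\le a\le1$. Since $\mathbb P(S\ge\varepsilon)\ge\delta(\varepsilon)\ge e^{-b}$, inequality (3.1) implies
$$\varepsilon-\mathbb ES\le2\sqrt{vb}+3Lb\le5v/a .$$

Let $\mathbb P_\theta$ have density proportional to $e^{\theta S}$. The summands remain independent under $\mathbb P_\theta$. For $0\le\theta\le10/a$ and $C_1$ large, the density of each summand relative to its original law lies in $[e^{-2L\theta},e^{2L\theta}]\subset[1/2,2]$. The variance $v_\theta$ of $S$ under $\mathbb P_\theta$ therefore lies in $[v/2,2v]$.

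Put $x=\max\{\varepsilon,\mathbb ES\}$. As $\frac d{d\theta}\mathbb E_\theta S=v_\theta$, some $\theta\in[0,10/a]$ satisfies $\mathbb E_\theta S=x$. If $x\ne\varepsilon$, then $\theta=0$. With $\Gamma=\mathbb Ee^{\theta(S-x)}$ we have $d\mathbb P=\Gamma e^{-\theta(S-x)}d\mathbb P_\theta$.

Apply (3.2) under $\mathbb P_\theta$, noting that $2a/\sqrt{v_\theta}<3$. For $C_1$ large and an absolute $c_1>0$, this gives
$$\mathbb P(|S-\varepsilon|\le L)\le\frac{12\Gamma L}{\sqrt v},\qquad\mathbb P_\theta(a\le S-x\le2a)\ge\frac{\varphi(3)a-3L}{\sqrt{v_\theta}}\ge\frac{c_1a}{\sqrt v}.$$
Since $1-e^{-a}\ge a/2$, it follows that
$$\delta(\varepsilon)\ge\delta(x)\ge\Gamma e^{-20}\,\frac a2\cdot\frac{c_1a}{\sqrt v}.$$
Thus $L\,\mathbb P(|S-\varepsilon|\le L)\le C_2(L/a)^2\delta(\varepsilon)$, and Theorem 9(a) gives the first claim. For the second, take $\eta=\gamma e^{-b}/2$ and $n=2+\lceil L\sqrt{2C_2b/(v\gamma)}\,\rceil$. ∎

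## C Theorem 11: Many Mechanisms with Few Outcomes

It suffices to prove Lemma 5 with cost $(r+K)(\Lambda\log2K)^{O_q(1)}$. Its proof needs $\rho$ to error 1, and $\chi$ to error $e^{-\Lambda}$ at the listed nodes.

The function $\rho^2$ is an exponential sum with at most $rq^2+1$ terms. Its frequencies lie in $[-2,2]$ and its coefficients have total modulus at most $2k$. Lemma 4 therefore applies to it directly.

We recover $\chi$ from power sums, as in the logarithm-and-exponential method of Jin and Wu (2019). At a listed node $t$, inequality (A.3) gives $\rho(t)\le\sqrt{2\Lambda}+3\le2\sqrt\Lambda$.

Let $x_j$ be a heaviest atom of $X_j$, and put $\zeta_j=e^{-\mathrm itx_j}\chi_j(t)-1$. Then $\operatorname{Re}\zeta_j\le0$. Since $x_j$ has mass at least $1/q$,
$$|\zeta_j|^2\le q\,\mathbb E|e^{\mathrm itX_j}-\chi_j(t)|^2=q\big(1-|\chi_j(t)|^2\big).$$
Hence $\sum_jk_j|\zeta_j|^2\le U$, where $U=4q\Lambda$. Define
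$$s_a=\sum_jk_j\zeta_j^a,\qquad F(z)=\prod_j\big[(1+z\zeta_j)e^{-z\zeta_j}\big]^{k_j}.$$
Then
$$\chi(t)=e^{\mathrm it(y_0+\sum_jk_jx_j)}\,e^{s_1}F(1),\qquad|e^{s_1}|\le1 .$$

For every complex $\zeta$ we have $|(1+\zeta)e^{-\zeta}|^2=(1+2\operatorname{Re}\zeta+|\zeta|^2)e^{-2\operatorname{Re}\zeta}\le e^{|\zeta|^2}$. So $|F(z)|\le e^{U|z|^2/2}$. Let $R=3U+2\Lambda$. By Cauchy's estimate on $|z|=2$, the Taylor polynomial of $F$ of degree $R$ gives $F(1)$ to error $e^{2U}2^{-R}\le4^{-\Lambda}$.

This polynomial is also the Taylor polynomial of
$$\exp\Big(\sum_{a=2}^R\frac{(-1)^{a-1}s_az^a}a\Big).$$
The usual recurrence for the exponential of a power series computes it from $s_2,\dots,s_R$ in $O(R^2)$ operations.

Suppose $s_1,\dots,s_R$ are known to error $e^{-2U}$. The computed coefficients are then those of $Fe^E$, for a polynomial $E$ with $|E|\le Re^{-2U}$ on the unit circle. By Cauchy's estimate, the sum of the first $R+1$ coefficients changes by at most $2R(R+1)e^{-3U/2}\le e^{-U}$. The total error in $\chi(t)$ is at most
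$$2(4^{-\Lambda}+e^{-U})+2e^{-2U}e^{U/2}\le e^{-\Lambda}.$$

It remains to compute the $s_a$. As a function of $t$, each $\zeta_j$ is an exponential sum with at most $q$ terms, frequencies in $[-2,2]$ and coefficients of total modulus at most 2. By the multinomial theorem, $s_a$ is an explicit exponential sum with at most $r(a+1)^q$ terms, frequencies in $[-2a,2a]$ and coefficients of total modulus at most $k2^a$.

Apply Lemma 4 to each $s_a$, $a\le R$, with $B=2R$ and $b=2U+R+\log k$. The preprocessing has the claimed cost, and each node then takes $(q\Lambda)^{O(1)}$ operations. ∎

## D Theorem 12: The Lower Bound

We construct PLDs on which all measurements agree. This is the standard adversary argument of information-based complexity (Traub et al., 1988).

**The family.** Put $V_0=v_0/L^2$ and $p=V_0/k$. The hypotheses give
$$L\le1,\qquad k\ge8,\qquad 1/k\le p\le1/8,\qquad pL^2\le1/k .$$
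Let $B=4n$ and $x_j=jL/(4B)$ for $1\le j\le B$. Write $[x]$ for the unit mass at $x$. For $u\in[-1,1]^B$, define the even measure
$$\mu_u=a\,[0]+\frac p2\big([L]+[-L]\big)+\frac1{2kB}\sum_{j=1}^B(1+u_j)\big([x_j]+[-x_j]\big).$$
The constant $a$ is fixed by $\int\cosh(s/2)\,d\mu_0=1$. Hence $a\ge1-\frac14\cosh\frac12>0.7$.

We allow only those $u$ with $\sum_ju_j\cosh(x_j/2)=0$. Then $P=e^{s/2}\mu_u$ and $Q=e^{-s/2}\mu_u$ are probability distributions. Multiply $Q$ by $e^{-\varepsilon/k}$ and place the missing mass on one extra outcome. The resulting PLD $\omega_u$ is the translate of $P$ by $\varepsilon/k$.

The variance of $\omega_u$ is at least $apL^2$ and at most $\cosh(1/2)\big(pL^2+L^2/(8k)\big)\le2pL^2$. Thus $\omega_u\in\mathcal C$.

The $k$-fold convolution of $P$ is $e^{s/2}\mu_u^{*k}$, and $(1-e^{-s})_+e^{s/2}=e^{s/2}-e^{-|s|/2}$. Therefore
$$\delta_u(\varepsilon)=1-\int e^{-|s|/2}\,d\mu_u^{*k}=1-\frac1{2\pi}\int_{\mathbb R}\frac{\widehat\mu_u(t)^k}{t^2+1/4}\,dt.\tag{D.1}$$

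**Indistinguishable members.** Run the procedure on $\omega_0$. Agreement with its $n$ measurements, together with the condition on $u$ above, imposes at most $n+1$ homogeneous linear equations on $u$.

Choose an extreme point $u$ of the set of solutions in $[-1,1]^B$. At most $n+1$ of its coordinates lie in $(-1,1)$, since otherwise a nonzero solution supported on those coordinates could be both added and subtracted. Hence $\sum_ju_j^2\ge B/2$.

The procedure returns the same interval on $\omega_0$, $\omega_u$ and $\omega_{-u}$. Its length is at least
$$\Delta=\delta_0(\varepsilon)-\tfrac12\big(\delta_u(\varepsilon)+\delta_{-u}(\varepsilon)\big).$$

**Estimating $\Delta$.** Put $f=\widehat\mu_0$ and $\zeta(t)=\frac1{kB}\sum_ju_j\cos(tx_j)$, so that $\widehat\mu_{\pm u}=f\pm\zeta$. Both functions are real, and $f\ge a-1/4>0$. All even terms in the binomial expansion of $(f\pm\zeta)^k$ are thus nonnegative, and (D.1) gives
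$$\Delta\ge\frac1{2\pi}\binom k2\int_{\mathbb R}\frac{f(t)^{k-2}\,\zeta(t)^2}{t^2+1/4}\,dt .$$

Restrict the integral to the disjoint intervals
$$t=\frac{2\pi\nu+\tau}L,\qquad\nu=0,\dots,4B-1,\qquad0\le\tau\le V_0^{-1/2}.$$
On these intervals $t^2+1/4\le(26B/L)^2$, and
$$1-f(t)=\int\big(\cosh(s/2)-\cos ts\big)\,d\mu_0\le p\Big(\frac{L^2}4+\frac{\tau^2}2\Big)+\frac3k\le\frac4k .$$
So $f(t)^{k-2}\ge(1-4/k)^k\ge2^{-8}$ there.

The integers $\pm1,\dots,\pm B$ are distinct modulo $4B$. For every $\tau$, the discrete Parseval identity therefore gives
$$\sum_{\nu=0}^{4B-1}\zeta\Big(\frac{2\pi\nu+\tau}L\Big)^2=\frac2{k^2B}\sum_ju_j^2\ge\frac1{k^2}.$$
Combining these estimates with $dt=d\tau/L$, we obtain
$$\Delta\ge\frac1{2\pi}\binom k2\cdot\frac{2^{-8}}{k^2}\cdot\frac{L^2}{(26B)^2}\cdot\frac1{L\sqrt{V_0}}\ge\frac{c\,L^2}{n^2\sqrt{v_0}}.\qquad∎$$
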